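# The Memory Cost of Hamiltonian Property Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an $n$-qubit Hamiltonian is $k$-local can be tested, in normalized Frobenius norm, with a number of time evolution queries that depends on neither $n$ nor $k$. For large $k$, however, the known testers use many ancilla qubits, and it was not known whether any are needed. We show that the required memory has a sharp threshold, located at the hashing bound of quantum error correction. Let $k=\lfloor pn\rfloor$ with $0.1893<p<1$, and let $h(p)$ be the entropy of a single-qubit depolarizing error of rate $p$. At small constant accuracy, $(h(p)-1)n$ ancillas allow testing with $\mathcal O(1)$ queries. With any constant fraction fewer, the optimal evolution time is $\exp(\Theta(n^{1/3}))$, and for tolerant testing it is $\exp(\Theta(n))$. The transition from constant to superpolynomial cost takes place within $\mathrm{polylog}(n)$ qubits. Our lower bounds allow coherent adaptive control, backward and controlled evolution, and unlimited classical memory. They rest on a new Schatten norm inequality for the depolarizing map with a complex parameter. Finally, for every property defined by a set of Pauli strings and every positive number of ancillas, we characterize efficient testability by a single norm. It follows that two forward queries per experiment suffice up to polynomial losses.

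## 1 Introduction

Algorithms that learn or simulate a Hamiltonian usually assume that it is built from a restricted set of interactions. Bluhm, Caro and Oufkir [BCO26] showed that such assumptions can be checked cheaply. For any set $S$ of Pauli strings, $\mathcal O(\varepsilon^{-4})$ queries to the time evolution decide whether a Hamiltonian is supported on $S$ or is $\varepsilon$-far from all Hamiltonians that are. The optimal dependence of the evolution time on $\varepsilon$ has since been determined for locality testing [KL25, ELZ26, ACC+26].

The dependence on quantum memory has remained open. The tester of [BCO26] is ancilla-free if $|S|\lesssim 2^n\varepsilon^4$. Otherwise it adds ancillas until there are about $\log_2|S|$ qubits in total. The testers of [ADE25, KL25, KK26] use at least $n$ ancillas. This could have been an artifact of the algorithms. Indeed, some very large sets need no memory: to test whether $H$ commutes with $Z^{\otimes n}$, it suffices to check that $Z^{\otimes n}$ is conserved on random inputs. Arunachalam, Dutt and Escudero Gutiérrez raised the question of testing with limited memory and, based on the bounds then available, expected only marginal effects [ADE25, Section 1.4].

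We show that memory can change the cost of locality testing from constant to exponential, and we locate the point at which this happens.

### 1.1 Problem statement: Locality testing with bounded memory

Write $H=\sum_{P\in\mathbb P_n}\alpha_PP$, where $\mathbb P_n=\{\mathbb I,X,Y,Z\}^{\otimes n}$. The weight $|P|$ is the number of non-identity factors of $P$. As in [BCO26], we are promised that $\operatorname{Tr}H=0$ and $\|H\|_\infty\le1$.

**Definition 1.1 (Locality testing with $m$ ancillas).** Given access to the time evolution of $H$, decide with probability at least $2/3$ whether

1. $\alpha_P=0$ whenever $|P|>k$, or
2. $\sum_{|P|>k}\alpha_P^2\ge\varepsilon^2$.

While the system evolves, the tester may store at most $m$ further qubits. Between queries, it may apply arbitrary quantum operations.

For $p\in[0,1]$, let
$$h(p)=-p\log_2p-(1-p)\log_2(1-p)+p\log_23 .$$
There are roughly $2^{nh(p)}$ Pauli strings of weight $pn$. The solution $p_*\approx0.1893$ of $h(p)=1$ is the hashing threshold of depolarizing noise [BDSW96]. We define the *memory deficit* at weight $\kappa$ as
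$$\Delta=\Delta(\kappa,m)=n\,h(\kappa/n)-n-m .$$
For $k$-locality we take $\kappa=k+1$.

### 1.2 Main results

The deficit counts the qubits that a tester lacks in order to identify a Pauli string of weight $\kappa$. A locality tester needs only one bit about such a string, so it is natural to ask:

> *Can one test locality with less memory than it takes to identify an interaction?*

Our first result says that one cannot do so efficiently. Formal versions are Theorems 3.1, 4.1 and 4.2.

**Theorem 1.2 (Memory threshold for locality testing – Informal).** *Fix $p\in(p_*,1)$ and $0<\varepsilon\le1/20$, and let $k=\lfloor pn\rfloor$. If $\Delta\le\mathcal O(1)$, then $\mathcal O(1)$ queries suffice to test $k$-locality. If $\Delta\ge\log^5n$, the optimal total evolution time $T$ satisfies*
$$\Omega\Big(\big(\Delta/\log(2n/\Delta)\big)^{1/3}\Big)\le\log T\le\mathcal O\big(\Delta^{1/3}\big).$$
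*In particular, $T=\exp(\Theta(n^{1/3}))$ whenever $\Delta=\Omega(n)$.*

For example, $n/2$-locality is testable in constant time with $0.80n$ ancillas, but takes time $\exp(\Theta(n^{1/3}))$ with $0.79n$ ancillas. For $p\le3/4$, the constant upper bound is due to [BCO26]. Our theorem shows that the memory used there is optimal up to an additive polylogarithmic term.

We also show that, for every $k$, product states and single-qubit measurements test $k$-locality with $\exp(\mathcal O(k^{1/3}))$ queries. Hence, at a linear deficit, all the remaining ancillas and control improve only the constant in the exponent.

A tolerant tester must also accept Hamiltonians that are $\varepsilon_1$-close to the property. With enough memory, this is no harder at constant accuracy. Below the threshold it is much harder. We prove this for *weight properties*, that is, sets of the form $S=\{P:|P|\in W\}$. These include $k$-locality, exact $k$-locality and time-reversal symmetry. Formal versions are Theorems 3.2 and 4.1.

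**Theorem 1.3 (Tolerant testing of weight properties – Informal).** *Among the weights at which membership in $W$ changes, let $\kappa$ maximize $h(\kappa/n)$, and suppose that $\kappa/n$ is bounded away from $1$. Then $\Delta=\log_2\min(|S|,|S^c|)-n-m+\mathcal O(\log n)$. At small constant accuracies, tolerant testing is possible with $\mathcal O(1+2^\Delta)$ queries. If $\Delta\ge\log^5n$, it requires evolution time $\exp(\Omega(\Delta/\log(2n/\Delta)))$.*

For general $S$, cardinality does not determine the answer. In Section 2.3 we define a norm that does. Let $\gamma_m(S,\varepsilon)$ be the distance, in this norm, between the vectors of squared Pauli coefficients that must be accepted and those that must be rejected. The formal version of the next result is Theorem 5.1.

**Theorem 1.4 (Characterization of testability – Informal).** *For every $S$ and every $m\ge1$, evolution time $\mathcal O(\gamma_m(S,\varepsilon)^{-5})$ suffices at accuracy $\varepsilon$, and time $\sqrt{n/\gamma_m(S,\varepsilon)}$ is necessary at accuracy $\varepsilon/(40\sqrt n)$. The upper bound uses independent experiments with at most two forward queries each.*

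Thus, at fixed $m\ge1$, long coherent sequences, adaptivity and backward evolution do not enlarge the class of sets $S$ that are testable in time $\mathrm{poly}(n/\varepsilon)$.

The proofs have two further consequences. Testing time-reversal symmetry takes time $\Omega(2^{(n-m)/4})$ even with coherent control (Corollary 3.5). Moreover, above the hashing bound, no encoding allows one to determine even the parity of the number of depolarizing errors (Corollary 3.7). This contrasts with error correction, where degenerate codes do surpass the hashing bound [DSS98].

### 1.3 Related work

**Hamiltonian property testing.** The problem was introduced in [BCO26], and faster or more general testers were given in [ADE25, KL25, KK26]. For the normalized Frobenius norm, the lower bounds of [KL25, ELZ26, ACC+26, KK26] concern the accuracy. They allow arbitrarily many ancillas and are constant at constant $\varepsilon$. To our knowledge, no lower bound depending on the memory was known for this problem.

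**Learning with bounded memory.** Exponential lower bounds for detecting time-reversal symmetry of a unitary appear in [ACQ22, CCHL22]. They apply to algorithms that measure after each query. Ancilla tradeoffs for estimating Pauli channel eigenvalues appear in [CZSJ22, CG23], and [CG23] allows adaptive concatenation. That proof replaces one query at a time, which is possible because the noise is drawn afresh at each query. Our random Hamiltonian is drawn once, so the tester can correlate different queries. For quantum states, a purity testing lower bound with coherent memory is proved in [AS26].

**Population recovery.** The scaling $\exp(n^{1/3})$ is familiar from classical noisy population recovery [DOS17, PSW17], which was connected to Pauli error estimation in [FO21, OS25]. We borrow the use of generating functions on an arc, an extremal function of the type used in [PSW17], and the product measurement of [FO21]. In those works, information is lost through a specified classical noise process. Here all operations are noiseless, and the lower bound must cover every entangled strategy.

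### 1.4 Techniques and proof overview

**From testers to a norm.** We compare two Hamiltonians with independent Gaussian coefficients, of variances $v_0(P)$ and $v_1(P)$. Gaussian interpolation expresses the change in acceptance probability through two insertions of the same Pauli string into the tester. Everything between the insertions is an operator $K$ whose domain, once the classical memory is fixed, has dimension $2^{n+m}$. It therefore suffices to bound $\sum_P(v_1-v_0)(P)\,PKP$ for such $K$.

**The hashing bound.** The generating function of the weight is $\sum_Pz^{|P|}P(\cdot)P=\Lambda_z^{\otimes n}$, for a single-qubit map $\Lambda_z$. For $z$ off the positive axis, each qubit presents a tradeoff. If the four Pauli errors have overlapping effects, their different phases cause cancellation. If their effects are orthogonal, they add entropy $h(p)$ to a register that can hold only $n+m$ bits in total. We capture both effects in one Schatten norm inequality that allows an arbitrary reference system. As with other completely bounded norms [DJKR06], it then tensorizes.

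**Hard instances and matching testers.** The inequality shows that oscillations of frequency $\theta$ in the weight distribution are damped by roughly $e^{-\theta^2\Delta}$. So the tester sees the weight as if blurred by noise of variance about $\Delta$. Hiding a sharp cutoff behind this blur gives the exponent $\Delta^{1/3}$, and hiding an approximate cutoff gives the exponent $\Delta$. For the matching locality tester, we use product measurements on $\mathcal O(\Delta)$ random qubits and identify the Pauli string on the others.

### 1.5 Directions for future work

Our exponents match up to constants when $\Delta=\Omega(n)$. For smaller deficits, we do not know whether the factor $\log(2n/\Delta)$ is necessary. We have not optimized the dependence on the accuracy, and we make no claims about the computational cost of the entangled testers. It would also be useful to have a combinatorial description of $\gamma_m(S,\varepsilon)$, for instance in terms of stabilizer groups. Finally, one can ask for the corresponding thresholds for qudits, fermions and Lindbladians.

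## 2 Preliminaries

### 2.1 Notation and basic definitions

We write $\|\cdot\|_q$ for the unnormalized Schatten norm and $\log$ for the natural logarithm. Asymptotic statements refer to $n\to\infty$, and implied constants may depend on parameters that are declared fixed.

For $p\in(0,1)$, put $r=p/(3(1-p))$. Then
$$\sum_Pr^{|P|}=(1+3r)^n=2^{nh(p)}r^{pn}.\tag{1}$$
Since $r\le1$ exactly when $p\le3/4$, it follows for $x\ge0$ that
$$2^{nh(p)+x|\log_2r|}\ge\begin{cases}\#\{P:|P|\le pn+x\}&\text{if }p\le3/4,\\ \#\{P:|P|\ge pn-x\}&\text{if }p\ge3/4.\end{cases}\tag{2}$$
Let $N_w=\binom nw3^w$. If $\kappa=pn$ is an integer, it is the mode of $\mathrm{Bin}(n,p)$. Hence
$$N_wr^w\le N_\kappa r^\kappa\ \text{ for all }w,\qquad N_\kappa\ge2^{nh(p)}/(n+1).\tag{3}$$

For $v:\mathbb P_n\to[0,\infty)$, write $v(A)=\sum_{P\in A}v(P)$. Let $H_v=\sum_P\sqrt{v(P)}\,\xi_PP$, with independent standard Gaussians $\xi_P$. Put $\sigma^2=v(\mathbb P_n)$ and $\nu^2=2^n\max_Pv(P)$. We use two known bounds, valid for $u\ge0$ and a universal constant $C$:
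$$\Pr[\|H_v\|_\infty\ge u]\le2^{n+1}e^{-u^2/(2\sigma^2)},\tag{4}$$
$$\Pr\big[\|H_v\|_\infty>2\sigma+C\sqrt{\nu\sigma}\,n^{3/4}+C\nu u\big]\le e^{-u^2}.\tag{5}$$
The first is the matrix Gaussian series inequality [Tro12]. The second is [BBH23, Corollary 2.2 and Lemma 2.5].

### 2.2 Problem statement and types of strategies

Let $S\subsetneq\mathbb P_n$ contain the identity. The normalized Frobenius distance from $H$ to the Hamiltonians supported on $S$ is $(\sum_{P\notin S}\alpha_P^2)^{1/2}$. An $(\varepsilon_1,\varepsilon_2)$-tester accepts if this distance is at most $\varepsilon_1$ and rejects if it is at least $\varepsilon_2$, each with probability at least $2/3$. We write $S_k=\{P:|P|\le k\}$. A *boundary* of a weight property $\{P:|P|\in W\}$ is an integer $1\le\kappa\le n$ such that exactly one of $\kappa-1$ and $\kappa$ lies in $W$.

A *strategy with $m$ ancillas* is a finite rooted tree together with an initial unit vector on $n+m$ qubits. At a node $u$, the strategy applies
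$$e^{-it_uH\otimes B_u},\qquad t_u\ge0,\quad B_u=B_u^\dagger,\quad\|B_u\|_\infty\le1,$$
where $B_u$ acts on the ancillas. It then applies an instrument on the $n+m$ qubits, with one Kraus operator for each child of $u$. Leaves are labeled accept or reject. The total evolution time is the maximum of $\sum_ut_u$ over all paths.

The choices $B_u=\mathbb I$, $-\mathbb I$ and $|1\rangle\langle1|$ give forward, backward and controlled evolution. Mixed states, randomness, general channels and workspace used between queries are covered by recording Kraus indices. In particular, the model contains the coherent and incoherent strategies of [BCO26] with auxiliary dimension $2^m$. Let $T_m(S;\varepsilon_1,\varepsilon_2)$ be the infimum of the total evolution time over testers with $m$ ancillas. All our upper bounds use only $B_u=\mathbb I$ and $t_u\le1$.

### 2.3 The memory norm

Let $\mathcal M_m$ be the set of operators $\mathbb C^{2^n}\otimes\mathbb C^{2^m}\to\mathbb C^{2^n}\otimes\mathbb C^d$, where $d$ is arbitrary. Pauli strings act on the first tensor factor of either space. For $g:\mathbb P_n\to\mathbb R$, define $\Phi_g(K)=\sum_Pg(P)PKP$ and
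$$\|g\|_{[m]}=\sup_{K\in\mathcal M_m}\frac{\|\Phi_g(K)\|_\infty}{\|K\|_\infty}=\sup_{K\in\mathcal M_m}\frac{\|\Phi_g(K)\|_1}{\|K\|_1}.$$
The two suprema agree by duality, because $\Phi_g$ is self-adjoint for the Hilbert–Schmidt inner product. Splitting $K$ into two column blocks according to the last ancilla gives
$$\|g\|_{[m]}\le\sqrt2\,\|g\|_{[m-1]}.\tag{6}$$
Every $K\in\mathcal M_m$ has rank at most $2^{n+m}$, so
$$\|K\|_1\le2^{(n+m)(1-1/q)}\|K\|_q .\tag{7}$$

## 3 Lower bounds for testing with bounded memory

In this section we prove the following two theorems.

**Theorem 3.1.** *Fix $\beta>0$ and $0<\varepsilon\le1/20$. If $\kappa=k+1\le(1-\beta)n$ and $\Delta=\Delta(\kappa,m)\ge\log^5n$, then*
$$T_m(S_k;0,\varepsilon)\ge\exp\Big(\Omega\big((\Delta/\log(2n/\Delta))^{1/3}\big)\Big).$$

**Theorem 3.2.** *Fix $\beta>0$ and $0<\varepsilon_1<\varepsilon_2\le1/20$. If a weight property $S$ has a boundary $\kappa\le(1-\beta)n$ with $\Delta=\Delta(\kappa,m)\ge\log^5n$, then*
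$$T_m(S;\varepsilon_1,\varepsilon_2)\ge\exp\big(\Omega(\Delta/\log(2n/\Delta))\big).$$

### 3.1 Coherent strategies and Gaussian Hamiltonians

**Lemma 3.3.** *Let $F(H)$ be the acceptance probability of a strategy with $m$ ancillas and total evolution time $T$. For all $v_0,v_1:\mathbb P_n\to[0,\infty)$,*
$$|\mathbb EF(H_{v_1})-\mathbb EF(H_{v_0})|\le2T^2\|v_1-v_0\|_{[m]}.$$

*Proof.* Put $g=v_1-v_0$ and $v_\lambda=v_0+\lambda g$. The function $F$ is defined for all Hermitian $H$ and is smooth with bounded derivatives. Gaussian integration by parts gives
$$\frac{d}{d\lambda}\mathbb EF(H_{v_\lambda})=\frac12\,\mathbb E\sum_Pg(P)\,\partial_P^2F(H_{v_\lambda}),$$
where $\partial_P$ is the derivative in the coefficient $\alpha_P$. It suffices to prove $|\sum_Pg(P)\partial_P^2F(H)|\le4T^2\|g\|_{[m]}$ for each fixed $H$.

Pad the tree with nodes having $B_u=0$, so that every path has total time $T$. For all but finitely many $\tau\in[0,T]$, each path has exactly one node that is active at elapsed evolution time $\tau$. Let $\mathcal H_\tau=\bigoplus_u\mathbb C^{2^{n+m}}$, with one summand per active node. The unnormalized states at these nodes form a unit vector $\Psi_\tau\in\mathcal H_\tau$. Let $B_\tau=\bigoplus_uB_u$. Let $M_\tau=\bigoplus_uM_u$, with $0\le M_u\le\mathbb I$, be the effect describing eventual acceptance.

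For $\tau<\tau'$, the strategy defines an isometry $W:\mathcal H_\tau\to\mathcal H_{\tau'}$ with $W\Psi_\tau=\Psi_{\tau'}$. It maps the summand of $u$ into the summands belonging to the subtree of $u$. The second-order Dyson expansion reads
$$\partial_P^2F=-2\iint_{\tau<\tau'}\big\langle\Psi_\tau\big|\big[P\otimes B_\tau,\ W^\dagger[P\otimes B_{\tau'},M_{\tau'}]W\big]\big|\Psi_\tau\big\rangle\,d\tau\,d\tau'.$$
Up to signs, the four terms of the double commutator are
$$\langle B_{\tau'}\Psi_{\tau'}|\,P(M_{\tau'}W)P\,|B_\tau\Psi_\tau\rangle,\qquad\langle B_{\tau'}M_{\tau'}\Psi_{\tau'}|\,PWP\,|B_\tau\Psi_\tau\rangle,$$
and their complex conjugates. The vectors here have norm at most $1$ and do not depend on $P$.

Both $W$ and $M_{\tau'}W$ are direct sums, over the nodes active at time $\tau$, of contractions in $\mathcal M_m$. The map $\Phi_g$ acts on each summand separately. So each of the four terms, summed against $g$, has modulus at most $\|g\|_{[m]}$. The integration region has area $T^2/2$, which proves the claim. ∎

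The next lemma checks that the Gaussian Hamiltonians satisfy the promises of the testing problem. We write $g_\pm=\max(\pm g,0)$.

**Lemma 3.4.** *Fix $0\le\varepsilon_1<\varepsilon_2\le1/20$. Suppose that $\sum_P|g(P)|\le1$, that $2^n\max_P|g(P)|=o(n^{-3})$, and that*
$$g_+(S^c)\ge3/100,\qquad g_-(S^c)\le\varepsilon_1^2 .$$
*Then, for large $n$, we have $T_m(S;\varepsilon_1,\varepsilon_2)\ge(\|g\|_{[m]}+|g(\mathbb I)|)^{-1/2}$.*

*Proof.* Let $v_1=g_+/9$ and $v_0=g_-/9$, with the values at $\mathbb I$ set to zero. Both Gaussian Hamiltonians are traceless. They have $\sigma\le1/3$ and $\nu=o(n^{-3/2})$, so by (5) their norms are at most $1$ with probability $1-o(1)$.

The squared distance $\sum_{P\notin S}v_i(P)\xi_P^2$ has mean $v_i(S^c)$ and variance at most $2\max_Pv_i(P)=o(1)$. We have $v_1(S^c)\ge1/300>\varepsilon_2^2$ and $v_0(S^c)\le\varepsilon_1^2/9$. Hence, with probability $1-o(1)$, the Hamiltonian $H_{v_1}$ is $\varepsilon_2$-far and $H_{v_0}$ is $\varepsilon_1$-close. If $\varepsilon_1=0$, the latter holds surely. For a correct tester, Lemma 3.3 now gives
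$$\tfrac13-o(1)\le\tfrac29T^2\big(\|g\|_{[m]}+|g(\mathbb I)|\big).\qquad∎$$

With $\sigma_0=\mathbb I$ and $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$, define for $z\in\mathbb C$ the single-qubit map
$$\Lambda_z(K)=K+z\sum_{c=1}^3\sigma_cK\sigma_c .$$
Then $\Lambda_z^{\otimes n}(K)=\sum_Pz^{|P|}PKP$.

The value $z=-1$ gives a first application. Time reversal flips all spins, so $H$ is time-reversal symmetric exactly when it is supported on the set $S_{\rm even}$ of even-weight strings.

**Corollary 3.5.** *For $m\le n$, we have $T_m(S_{\rm even};0,1/20)=\Omega(2^{(n-m)/4})$.*

*Proof.* Take $g(P)=-(-1)^{|P|}4^{-n}$. The map $\Lambda_{-1}$ is diagonal in the Pauli basis with eigenvalues $\pm2$. Thus $\|\Phi_g(K)\|_2=2^{-n}\|K\|_2$, and (7) gives $\|g\|_{[m]}\le2^{(m-n)/2}$. Apply Lemma 3.4. ∎

### 3.2 The depolarizing map with a complex parameter

If $K$ is a Bell state, then $\|(\Lambda_z\otimes\mathrm{id})(K)\|_q^q=1+3|z|^q$. Our main technical result says that no input does noticeably better when $q-1$ is small compared with $(\arg z)^2$.

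**Theorem 3.6.** *For every $r_0\in(0,1]$ there is a constant $C$ with the following property. Let $z=\varrho e^{i\theta}$ with $r_0\le\varrho\le1/r_0$ and $|\theta|\le\pi$, and let $q=1+s$ with $0<s\le1$. For every $d$ and every operator $K$ on $\mathbb C^2\otimes\mathbb C^d$,*
$$\|(\Lambda_z\otimes\mathrm{id})(K)\|_q^q\le\big(1+3\varrho^q+Cs\,e^{-\theta^2/(Cs)}\big)\|K\|_q^q .$$

*Proof.* We use that $t\mapsto t^s$ is operator monotone and operator concave, and that $t\mapsto t^{s-1}$ is operator monotone decreasing [Bha97, Chapter V]. The constants $c',C'>0$ below depend only on $r_0$.

*Step 1: Factorization.* By continuity, assume that $K$ is invertible. Write $K=UxV^\dagger$ with $U,V$ unitary and $x=\operatorname{diag}(x_i)>0$. Let
$$(w_a)_{a=0}^3=(1,\varrho,\varrho,\varrho),\qquad(\omega_a)_{a=0}^3=(1,e^{i\theta},e^{i\theta},e^{i\theta}).$$
Define the block rows
$$L=\big[\sqrt{w_a}\,\omega_a\sigma_aUx^{1/2}\big]_{a=0}^3,\qquad R=\big[\sqrt{w_a}\,\sigma_aVx^{1/2}\big]_{a=0}^3 .$$
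Then $(\Lambda_z\otimes\mathrm{id})(K)=LR^\dagger$.

Both $L^\dagger L$ and $R^\dagger R$ have block diagonal part $D=\bigoplus_aw_ax$. Since they are positive semidefinite $4\times4$ block matrices, both are at most $4D$. We denote the diagonal entries of $D$ by $d_\mu=w_ax_i$, where $\mu=(a,i)$. Note that $\operatorname{Tr}D^q=(1+3\varrho^q)\|K\|_q^q$.

Multiplying $L$ on the left by a unitary changes neither $L^\dagger L$ nor $\|LR^\dagger\|_q$. So we may assume that $E=LR^\dagger\ge0$. Put $A=(L+R)/2$ and $B=(L-R)/2$. Then
$$E=AA^\dagger-BB^\dagger,\qquad G:=A^\dagger A+B^\dagger B=\tfrac12(L^\dagger L+R^\dagger R)\le4D .$$
Since $E^s\le(AA^\dagger)^s$ and $A^\dagger A\le G$,
$$\operatorname{Tr}E^q\le\operatorname{Tr}[E(AA^\dagger)^s]\le\operatorname{Tr}G^q-\operatorname{Tr}[B^\dagger(AA^\dagger)^sB].\tag{8}$$

We express both terms through the Hermitian unitaries $u^c=U^\dagger\sigma_cU$ and $v^c=V^\dagger\sigma_cV$. Define
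$$J_{ij}=\sum_{c=1}^3\big(|u^c_{ij}|^2+|v^c_{ij}|^2\big),\qquad y_{ij}=\max(x_i,x_j),\qquad\rho_{ij}=\frac{\min(x_i,x_j)}{y_{ij}}.$$
The matrix $J$ is symmetric and has row sums $6$. Also, $x_ix_jy_{ij}^{s-1}=y_{ij}^q\rho_{ij}$.

*Step 2: The first term of (8).* Write $G=D+M$, where $M$ has zero diagonal. Let $\Gamma_{\mu\nu}=(d_\mu^s-d_\nu^s)/(d_\mu-d_\nu)$, understood as a derivative if $d_\mu=d_\nu$. Operator concavity gives the tangent bound $G^s\le D^s+\Gamma\circ M$, where $\circ$ is the entrywise product. Taking the trace against $G\ge0$ and using that the diagonal of $M$ vanishes, we get
$$\operatorname{Tr}G^q\le\operatorname{Tr}D^q+\sum_{\mu,\nu}\Gamma_{\mu\nu}|M_{\mu\nu}|^2 .$$
For $0<\rho<1$ we have
$$\frac{1-\rho^s}{1-\rho}\le\frac{s\log(1/\rho)}{1-\rho}\le s\big(1+\log(1/\rho)\big).$$
The $w_a$ are bounded above and below. So for $\mu=(a,i)$ and $\nu=(b,j)$, the entry $\Gamma_{\mu\nu}$ is at most a constant times $s\,y_{ij}^{s-1}(1+\log(1/\rho_{ij}))$.

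For $a\ne b$, the product $\sigma_a\sigma_b$ is a phase times some $\sigma_c$ with $c\ne0$. Thus $|M_{\mu\nu}|^2\le w_aw_bx_ix_jJ_{ij}$. Altogether,
$$\operatorname{Tr}G^q\le\operatorname{Tr}D^q+C's\sum_{i,j}J_{ij}\,y_{ij}^q\,\rho_{ij}\big(1+\log(1/\rho_{ij})\big).\tag{9}$$

*Step 3: The second term of (8).* For $\eta>0$, the inequality $A^\dagger A\le4D$ implies
$$A(4D+\eta)^{s-1}A^\dagger\le A(A^\dagger A+\eta)^{s-1}A^\dagger\le(AA^\dagger)^s .$$
Letting $\eta\to0$ gives $(AA^\dagger)^s\ge\frac14AD^{s-1}A^\dagger$.

Define $\|N\|_*^2=\sum_{\mu,\nu}\max(d_\mu,d_\nu)^{s-1}|N_{\mu\nu}|^2$. This norm is invariant under taking adjoints, and $\|N\|_*\le\|D^{(s-1)/2}N\|_2$. Since $L^\dagger L-R^\dagger R=2(A^\dagger B+B^\dagger A)$, we obtain
$$\operatorname{Tr}[B^\dagger(AA^\dagger)^sB]\ge\tfrac14\|A^\dagger B\|_*^2\ge\tfrac1{64}\|L^\dagger L-R^\dagger R\|_*^2 .$$
Let $(a,b,c)$ be a cyclic permutation of $(1,2,3)$. The blocks $(0,c)$ and $(a,b)$ of $L^\dagger L-R^\dagger R$ are, respectively,
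$$\sqrt\varrho\,x^{1/2}(e^{i\theta}u^c-v^c)x^{1/2}\qquad\text{and}\qquad i\varrho\,x^{1/2}(u^c-v^c)x^{1/2}.$$
For complex numbers $u,v$, both $|e^{i\theta}-1||u|$ and $|e^{i\theta}-1||v|$ are at most $|e^{i\theta}u-v|+|u-v|$. As $|e^{i\theta}-1|\ge2|\theta|/\pi$, this gives
$$|e^{i\theta}u-v|^2+|u-v|^2\ge\frac{\theta^2}{\pi^2}\big(|u|^2+|v|^2\big).$$
Applying this entrywise and summing over $c$ yields
$$\operatorname{Tr}[B^\dagger(AA^\dagger)^sB]\ge c'\theta^2\sum_{i,j}J_{ij}\,y_{ij}^q\,\rho_{ij}.\tag{10}$$

*Step 4: Comparison.* For $a>0$ and $b\ge0$, the maximum of $\rho\,(a(1+\log(1/\rho))-b)$ over $\rho>0$ is $ae^{-b/a}$. Hence (8), (9) and (10) give
$$\operatorname{Tr}E^q\le\operatorname{Tr}D^q+C's\,e^{-c'\theta^2/(C's)}\sum_{i,j}J_{ij}y_{ij}^q .$$
The last sum is at most $\sum_{i,j}J_{ij}(x_i^q+x_j^q)=12\|K\|_q^q$. ∎

Now let $K\in\mathcal M_m$. We pad it with zeros to a square matrix and apply the theorem to one qubit after another. Together with (7) and $\|K\|_q\le\|K\|_1$, this gives
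$$\|\Lambda_z^{\otimes n}(K)\|_1\le2^{(n+m)s/q}\big(1+3|z|^q+Cs\,e^{-\theta^2/(Cs)}\big)^{n/q}\|K\|_1 .\tag{11}$$

**Corollary 3.7 (Errors cannot be counted above the hashing bound).** *Fix $p\in(p_*,1)$, $\mu<h(p)-1$ and an integer $\ell\ge2$. Take any state on $n+m$ qubits with $m\le\mu n$. On each of the first $n$ qubits, independently with probability $p$, apply a uniformly random non-identity Pauli. No measurement determines the number of errors modulo $\ell$ with probability greater than $1/\ell+2^{-\Omega(n)}$.*

*Proof.* Let $\omega=e^{2\pi i/\ell}$. For a state $\rho$ and a measurement $(M_c)_c$, the success probability is
$$\frac1\ell\sum_{j=0}^{\ell-1}(1+3r)^{-n}\operatorname{Tr}\Big[\Big(\sum_c\omega^{-jc}M_c\Big)\Lambda_{r\omega^j}^{\otimes n}(\rho)\Big].$$
The term $j=0$ contributes $1/\ell$, and $\|\sum_c\omega^{-jc}M_c\|_\infty\le1$. For $j\ne0$, (11) bounds the $j$-th summand by $2^{(s/q)(n+m-n(h(p)-\delta(s)))}$, where $\delta(s)\to0$ as $s\to0$. Choose $s$ to be a small constant. ∎

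### 3.3 Hard weight distributions

For a real sequence $(a_j)_{j\in\mathbb Z}$, let $\hat a(\theta)=\sum_ja_je^{ij\theta}$. We now show that a sequence with little low-frequency content gives a function of small memory norm.

**Lemma 3.8.** *Fix $\beta>0$. Let $p=\kappa/n\le1-\beta$ and $\Delta=\Delta(\kappa,m)>0$. Put $V=\Delta/(C_1\log(2n/\Delta))$ for a sufficiently large constant $C_1=C_1(\beta)$. Suppose that $\sum_j|a_j|\le1$ and that $|\hat a|\le\eta$ on $[-\theta_0,\theta_0]$. Define*
$$g(P)=\frac{a_j\,e^{-j^2/(2V)}\,r^{-j}}{N_\kappa},\qquad j=\kappa-|P| .$$
*Then:*

1. *The sum of $g$ over the strings of weight $\kappa-j$ is $\mu_ja_j$, where $0\le\mu_j\le1$, $\mu_0=1$ and $\mu_1=e^{-1/(2V)}\frac{n-\kappa}{n-\kappa+1}$.*
2. *$2^n\max_P|g(P)|\le(n+1)2^{-\Delta/2}$.*
3. *$\|g\|_{[m]}\le2(n+1)\big(\eta+2e^{-V\theta_0^2/32}\big)$.*

*Proof.* Since $\Delta>0$, we have $p>p_*$. So $r\in[r_0,1/r_0]$ for some $r_0=r_0(\beta)$. Let $C$ be the corresponding constant in Theorem 3.6, and put $\lambda=\Delta/V=C_1\log(2n/\Delta)$. As $\Delta\le n$, we can choose $C_1$ so that
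$$\lambda\ge\max\{\pi^2,\ 4\log^2r,\ 2\pi|\log r|\},\qquad Cn\,e^{-\lambda/C}\le\Delta/10 .$$

Part 1 follows from (3) and $N_{\kappa-1}/N_\kappa=\kappa/(3(n-\kappa+1))$. Part 2 follows from (3) and
$$e^{-j^2/(2V)}r^{-j}\le e^{V(\log r)^2/2}\le e^{\Delta/8}.$$

For part 3, let $\mathcal A(\zeta)=\sum_ja_je^{-j^2/(2V)}\zeta^j$, which is holomorphic for $\zeta\ne0$. Comparing Laurent coefficients gives
$$\Phi_g=\frac1{2\pi iN_\kappa}\oint\mathcal A(z/r)\,z^{-\kappa}\Lambda_z^{\otimes n}\,\frac{dz}z .\tag{12}$$
We use a different Schatten exponent at each point of the contour. For $\theta\in[-\pi,\pi]$, set
$$s=\theta^2/\lambda,\qquad q=1+s,\qquad z=r^{1/q}e^{i\theta}.$$
This closed curve winds once around the origin. On it, $z/r=e^{y+i\theta}$ with $y=-(s/q)\log r$. We have $|dy/d\theta|\le1$, so $|dz/z|\le2\,d\theta$.

Since $|z|^q=r$, equations (1) and (11) show, for $\theta\ne0$ and $\|K\|_1\le1$, that
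$$|z|^{-\kappa}\|\Lambda_z^{\otimes n}(K)\|_1\le2^{nh(p)}\,2^{-s\Delta/q}\,e^{s\Delta/(10q)}\le2^{nh(p)}e^{-s\Delta/4}.$$

Let $\xi$ be a centered Gaussian of variance $1/V$. Then $e^{-j^2/(2V)+jy}=e^{Vy^2/2}\,\mathbb E\,e^{i\xi(j-Vy)}$. As $Vy^2/2\le s\Delta/8$, we obtain
$$|\mathcal A(z/r)|\le e^{s\Delta/8}\,\mathbb E|\hat a(\theta+\xi)| .$$
Insert both bounds into (12), and use (3) and $s\Delta=V\theta^2$. This gives
$$\|g\|_{[m]}\le2(n+1)\max_{|\theta|\le\pi}e^{-V\theta^2/8}\,\mathbb E|\hat a(\theta+\xi)| .$$
For $|\theta|\ge\theta_0/2$, the maximized expression is at most $e^{-V\theta_0^2/32}$. For $|\theta|\le\theta_0/2$, it is at most $\eta+\Pr[|\xi|>\theta_0/2]\le\eta+2e^{-V\theta_0^2/8}$. ∎

It remains to choose the sequences. When $\Delta\ge\log^5n$, we have $V=\Omega(\log^4n)$, and parts 1 and 2 supply the first two hypotheses of Lemma 3.4. We also use that the Fourier coefficients $c_j$ of a periodic Lipschitz function $\varphi$ satisfy, by Cauchy–Schwarz and Parseval,
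$$\sum_{j\ne0}|c_j|\le\frac\pi{\sqrt3}\Big(\frac1{2\pi}\int_{-\pi}^\pi|\varphi'|^2\Big)^{1/2}.\tag{13}$$

*Proof of Theorem 3.1.* Put $\theta_0=V^{-1/3}$ and $\rho=1-\theta_0$. Let $a_j$ be the Taylor coefficients of $f/12$, where
$$f(\zeta)=(1-\rho\zeta)^2\exp\Big(-\frac{1+\rho\zeta}{1-\rho\zeta}\Big),$$
and let $a_j=0$ for $j<0$. On the closed unit disk the exponential has modulus at most $1$, so $|f'|\le6$ there. By (13),
$$\sum_j|a_j|\le\big(e^{-1}+6\pi/\sqrt3\big)/12<1 .$$
For $|\theta|\le\theta_0$, we have $|1-\rho e^{i\theta}|^2\le2\theta_0^2\le1$ and
$$\operatorname{Re}\frac{1+\rho e^{i\theta}}{1-\rho e^{i\theta}}=\frac{1-\rho^2}{|1-\rho e^{i\theta}|^2}\ge\frac1{2\theta_0}.$$
So Lemma 3.8 applies with $\eta=e^{-1/(2\theta_0)}$ and gives
$$\|g\|_{[m]}\le6(n+1)e^{-V^{1/3}/32}=e^{-\Omega(V^{1/3})}.$$
The only weight above $k$ on which $g$ is nonzero is $k+1$, and there $g$ is positive. Hence $g_-(S_k^c)=0$ and $g_+(S_k^c)=1/(12e)>3/100$. Lemma 3.4 finishes the proof. ∎

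*Proof of Theorem 3.2.* Let $\chi$ equal $1$ on $[-\theta_0,\theta_0]$, vanish outside $[-2\theta_0,2\theta_0]$, and be linear in between. The function $\varphi(\theta)=(1-e^{i\theta})\chi(\theta)$ has real Fourier coefficients. It satisfies $|\varphi|\le2\theta_0$ and $|\varphi'|\le3$, and its support has length $4\theta_0$. By (13), its coefficients have $\ell_1$-norm $\mathcal O(\sqrt{\theta_0})$. Fix a constant $\theta_0$ for which this norm is at most $\varepsilon_1^2$.

Define $a$ by
$$\hat a(\theta)=\pm\tfrac13\big(1-e^{i\theta}-\varphi(\theta)\big),$$
with the sign $+$ if $\kappa\notin W$ and the sign $-$ if $\kappa-1\notin W$. Then $\sum_j|a_j|\le1$, and $\hat a$ vanishes on $[-\theta_0,\theta_0]$. Lemma 3.8 gives
$$\|g\|_{[m]}\le e^{-\Omega(V)},\qquad g_-(S^c)\le\varepsilon_1^2/3,\qquad g_+(S^c)\ge(1-\varepsilon_1^2-o(1))/3 .$$
Apply Lemma 3.4. ∎

## 4 Upper bounds for testing with bounded memory

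**Theorem 4.1.** *Fix $0\le\varepsilon_1<\varepsilon_2$. For every $S$ and $m$, there is an $(\varepsilon_1,\varepsilon_2)$-tester with $m$ ancillas that makes*
$$\mathcal O\big(1+\min(|S|,|S^c|)/2^{n+m}\big)$$
*queries. For a weight property this is $\mathcal O(1+2^\Delta)$, where $\Delta$ is the largest deficit at a boundary.*

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$ and $\beta>0$.*

1. *For all $1\le k<n$, there is a $(0,\varepsilon)$-tester for $k$-locality that uses $\exp(\mathcal O(k^{1/3}))$ queries, no ancillas, product inputs and single-qubit measurements.*
2. *If $p=(k+1)/n\in[p_*+\beta,1-\beta]$ and $\Delta=\Delta(k+1,m)\ge\log^5n$, there is a $(0,\varepsilon)$-tester for $k$-locality with $m$ ancillas and $\exp(\mathcal O(\Delta^{1/3}))$ queries.*

### 4.1 Stabilizer experiments

We use the experiment of [BCO26], with different stabilizer groups and different statistics. Choose a maximal commuting group $G$ of $(n+m)$-qubit Pauli strings, taken modulo phases. Prepare a uniformly random vector of its joint eigenbasis, apply $U_t=e^{-itH}$, and measure in the same basis. The outcome differs from the input by a unique coset of $G$, which we call the syndrome.

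Write $U_t=\sum_P\hat U_t(P)P$. Averaging over the input cancels all cross terms, by orthogonality of the characters of $G$. Hence the syndrome is distributed as $PG$, where $P$ is drawn with probability $|\hat U_t(P)|^2$.

**Lemma 4.3.** *Let $\mathsf Y$ be a real function of the syndrome and of the randomness used to choose $G$. Put $F(P)=\mathbb E[\mathsf Y|P]$. Suppose that $|F(P)|\le B_1$ and $\mathbb E[\mathsf Y^2|P]\le B_2$ for all $P$, where $B_1,B_2\ge1$. For $\delta\in(0,1)$, the quantity $\sum_P\alpha_P^2(F(P)-F(\mathbb I))$ can be estimated to within $\delta$, with probability at least $2/3$, using $\mathcal O(B_1^4B_2/\delta^6)$ queries.*

*Proof.* We have $\|U_t-\mathbb I+itH\|_\infty\le t^2/2$. For $t\le1$, Parseval and Cauchy–Schwarz give
$$\sum_{P\ne\mathbb I}\big||\hat U_t(P)|^2-t^2\alpha_P^2\big|\le2t^3 .$$
So $(\mathsf Y-F(\mathbb I))/t^2$ estimates the desired quantity with bias at most $4B_1t$ and variance at most $B_2/t^4$. Take $t=\delta/(8B_1)$ and apply Chebyshev's inequality to the sample mean. ∎

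*Proof of Theorem 4.1.* Let $A$ be the smaller of $S$ and $S^c$, put $D=2^{n+m}$, and choose $G$ uniformly. The Clifford group acts transitively on non-identity strings, and on pairs of distinct commuting non-identity strings. Counting therefore gives, for distinct $Q,Q'\ne\mathbb I$,
$$\Pr[Q\in G]=\frac1{D+1},\qquad\Pr[Q,Q'\in G]=\frac{1+\chi(Q,Q')}{(D+1)(D+2)},$$
where $\chi(Q,Q')=\pm1$ is the commutation sign. Define
$$\mathsf Y=\big((D+1)\,|A\cap PG|-|A|\big)/D .$$
The first formula shows that $\mathbb E[\mathsf Y|P]=\mathbf 1(P\in A)$.

Let $A'=PA\setminus\{\mathbb I\}$ and $a=|A'|$. The matrix $\chi$ on $\mathbb P_n$ has operator norm $2^n\le D$. Hence
$$\mathbb E|A'\cap G|^2\le\frac a{D+1}+\frac{a^2+2^na}{(D+1)^2},\qquad\operatorname{Var}|A'\cap G|\le\frac{2|A|}{D+1}.$$
It follows that $\mathbb E[\mathsf Y^2|P]\le1+3|A|/D$. Lemma 4.3, applied to $\mathsf Y$ or to $1-\mathsf Y$, estimates $\sum_{P\notin S}\alpha_P^2$ to any constant accuracy with the stated number of queries.

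Now let $S$ be a weight property. Consider the largest boundary that is at most $3n/4$ and the smallest one above $3n/4$, where these exist. Membership in $W$ is constant between them. By (2), the remaining weights contain at most $2\cdot2^{n+m+\Delta}$ strings. So $\min(|S|,|S^c|)\le2\cdot2^{n+m+\Delta}$. ∎

Conversely, $\min(|S|,|S^c|)\ge\min(N_{\kappa-1},N_\kappa)$ for every boundary $\kappa$. Together with (3), this gives the formula for $\Delta$ in Theorem 1.3.

### 4.2 Locality testing below the threshold

Suppose that we stabilize each qubit by an independent uniform choice of $X$, $Y$ or $Z$. A string of weight $w$ then flips $b\sim\mathrm{Bin}(w,2/3)$ of the outcomes [FO21]. The next lemma recovers a one-sided threshold from this noisy count.

**Lemma 4.4.** *Fix $\delta\in(0,1)$. For all integers $\ell\ge1$ and $0\le j\le\ell$, there is a function $\mathsf Y_j:\mathbb Z_{\ge0}\to\mathbb R$ with $|\mathsf Y_j|\le\exp(\mathcal O(\ell^{1/3}))$ such that, for $b\sim\mathrm{Bin}(w,2/3)$,*
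$$|\mathbb E\mathsf Y_j(b)|\le\delta\ \text{ if }w\le j,\qquad\mathbb E\mathsf Y_j(b)\ge1\ \text{ if }w>j .$$

*Proof.* We may assume that $\ell$ exceeds any given constant. Put $\rho=\ell^{-1/3}$, $\lambda=4/\delta$, $x=w-j$ and $y=3b/2-j$. Thus $\mathbb Ey=x$. With $\xi=\rho(1+e^{i\phi})$, define the real number
$$\mathsf Z(b)=\frac\delta2\int_0^{2\pi}\exp\big(\lambda e^{-i\phi}/\rho\big)\,e^{-\xi j}\Big(\frac{3e^\xi-1}2\Big)^b\,\frac{d\phi}{2\pi}.$$
Since $\mathbb E((3e^\xi-1)/2)^b=e^{\xi w}$, expanding the exponentials gives
$$\mathbb E\mathsf Z=\frac\delta2\,e^{\rho x}\sum_{a\ge0}\frac{(\lambda x)^a}{(a!)^2}.$$
For $x\le0$, the sum is the Bessel function $J_0(2\sqrt{\lambda|x|})$, so $|\mathbb E\mathsf Z|\le\delta/2$. For $x\ge1$, the term $a=1$ alone gives $\mathbb E\mathsf Z\ge2$.

It remains to truncate $\mathsf Z$. We have $0\le\operatorname{Re}\xi\le2\rho$ and $\log|(3e^\xi-1)/2|=\frac32\operatorname{Re}\xi+\mathcal O(\rho^2)$. So there is a constant $C_0=C_0(\delta)>0$ with
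$$|\mathsf Z(b)|\le\exp\big(C_0\ell^{1/3}+2\rho\max(y,0)\big)\qquad\text{for }b\le2\ell .\tag{14}$$
Let $L=C_2\ell^{2/3}$ for a large constant $C_2$, and assume $2L\le\ell$. Put $B=\exp(C_0\ell^{1/3}+6\rho L)$. Define $\mathsf Y_j=\mathsf Z$ if $y\le L$, and $\mathsf Y_j=B$ otherwise. By (14), $|\mathsf Y_j|\le B$.

Suppose first that $x\le2L$, so that $b\le w\le2\ell$. Hoeffding's bounds give $\Pr[y>x+L]\le e^{-4L^2/(9\ell)}$ and $\mathbb Ee^{4\rho(y-x)}\le e^{9\rho^2\ell}$. By (14) and Cauchy–Schwarz,
$$\mathbb E\big[(B+|\mathsf Z|)\mathbf 1(y>x+L)\big]\le3\exp\big((C_0+6C_2+5-\tfrac29C_2^2)\ell^{1/3}\big)\le\delta/2$$
when $C_2$ is large. If $x\le0$, then $\mathsf Y_j=\mathsf Z$ unless $y>x+L$, and so $|\mathbb E\mathsf Y_j|\le\delta$. If $1\le x\le2L$, then $\mathsf Y_j\ge\mathsf Z$ unless $y>3L\ge x+L$, and so $\mathbb E\mathsf Y_j\ge1$.

Finally, suppose that $x>2L$. Since $\operatorname{Var}y=w/2$, Chebyshev's inequality gives $\Pr[y\le L]\le2(\ell+x)/x^2\le1/4$. Hence $\mathbb E\mathsf Y_j\ge B/2\ge1$. ∎

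*Proof of Theorem 4.2.* Put $\delta=\varepsilon^2/40$. Suppose that a statistic bounded by $B$ has conditional mean $F$ with
$$|F(P)|\le2\delta\ \text{ for }|P|\le k,\qquad F(P)\ge1-2\delta\ \text{ for }|P|>k .\tag{15}$$
Since $\sum_P\alpha_P^2\le1$, the quantity in Lemma 4.3 is at most $0.1\varepsilon^2$ for $k$-local $H$, and at least $0.8\varepsilon^2$ for $\varepsilon$-far $H$. So $\mathcal O(B^6)$ queries suffice. Part 1 follows from Lemma 4.4 with $j=\ell=k$.

For part 2, let $\ell=\lceil4\Delta/(h(p)-1)\rceil=\Theta(\Delta)$. If $\ell\ge n$, use part 1. Otherwise, choose a uniformly random set $R$ of $\ell$ system qubits. On $R$, use random single-qubit stabilizers, and let $b$ be the number of flips. On the other $n-\ell+m$ qubits, use a uniformly random maximal commuting group $G'$. Let $P'$ be the restriction of $P$ to the system qubits outside $R$.

Fix a constant $\eta>0$ with $\eta|\log_2r|\le(h(p)-1)/2$, and define
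$$A=\begin{cases}\{Q\in\mathbb P_{n-\ell}:|Q|\le p(n-\ell)+\eta\ell\}&\text{if }p\le3/4,\\ \{Q\in\mathbb P_{n-\ell}:|Q|\ge p(n-\ell)-\eta\ell\}&\text{if }p>3/4.\end{cases}$$
If the syndrome $P'G'$ contains exactly one $Q\in A$, output $\mathsf Y_{k-|Q|}(b)$. Here we set $\mathsf Y_j=1$ for $j<0$ and $\mathsf Y_j=0$ for $j>\ell$. Otherwise, output the default value, which is $1$ if $p\le3/4$ and $0$ if $p>3/4$.

Fix $P$. By (2), the probability that $P'G'$ contains an element of $A$ other than $P'$ is at most
$$|A|\,2^{-(n-\ell+m)}\le2^{\Delta-\ell(h(p)-1)/2}\le2^{-\Delta}.$$
Outside this event, the output is $\mathsf Y_{k-|P'|}(b)$ if $P'\in A$, and the default value otherwise. Conditionally on $R$, the mean of $\mathsf Y_{k-|P'|}(b)$ has modulus at most $\delta$ if $|P|\le k$, and is at least $1$ if $|P|>k$.

The default value differs from $\mathbf 1(|P|>k)$ only if $p\le3/4$ and $|P|\le k$, or if $p>3/4$ and $|P|>k$. In both cases, $P'\notin A$ requires $|P'|$ to deviate from its mean $|P|(n-\ell)/n$ by more than $\eta\ell$ in a given direction. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-2\eta^2\ell}$.

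The output is bounded by $B=\exp(\mathcal O(\Delta^{1/3}))$. So the two exceptional events change its mean by at most $2B(2^{-\Delta}+e^{-2\eta^2\ell})=o(1)$. This proves (15). ∎

## 5 A characterization for general properties

Consider the functions $v:\mathbb P_n\to[0,\infty)$ with $v(\mathbb I)=0$ and $v(\mathbb P_n)\le1$. Let $\mathcal V_0$ consist of those with $v(S^c)=0$, and $\mathcal V_1$ of those with $v(S^c)\ge\varepsilon^2$. These are disjoint compact convex sets. Define
$$\gamma_m(S,\varepsilon)=\min_{v_0\in\mathcal V_0,\ v_1\in\mathcal V_1}\|v_1-v_0\|_{[m]} .$$

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$ and $\gamma=\gamma_m(S,\varepsilon)$.*

1. *$T_m(S;0,\varepsilon/(40\sqrt n))\ge\sqrt{n/\gamma}$.*
2. *If $m\ge1$, there is a $(0,\varepsilon)$-tester with $m$ ancillas, $\mathcal O(\gamma^{-6})$ queries and total evolution time $\mathcal O(\gamma^{-5})$. It consists of independent experiments, each with at most two uncontrolled forward queries.*

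*The implied constants are universal.*

*Proof.* **Lower bound.** Let $v_0,v_1$ attain the minimum, and put $H_i=H_{v_i/(16n)}$. By (4), each $H_i$ violates the norm promise with probability at most $0.002$. The Hamiltonian $H_0$ is supported on $S$.

For nonnegative weights $c_P$ with sum $1$, we have
$$\mathbb E\exp\Big(-50\sum_Pc_P\xi_P^2\Big)=\prod_P(1+100c_P)^{-1/2}\le\tfrac1{10}.$$
Therefore $\Pr[\sum_Pc_P\xi_P^2\le1/100]\le\sqrt e/10<0.165$. So $H_1$ is $\varepsilon/(40\sqrt n)$-far with probability at least $0.835$. The acceptance probabilities of a correct tester on $H_0$ and $H_1$ thus differ by at least $1/5$. Lemma 3.3 gives $1/5\le2T^2\gamma/(16n)$, which proves part 1.

**Upper bound.** The norm $\|g\|_{[m-1]}$ is the supremum of $\sum_Pg(P)f(P)$ over the functions
$$f(P)=\operatorname{Re}\langle\phi|PKP|\psi\rangle,$$
where $K\in\mathcal M_{m-1}$ is a contraction and $\phi,\psi$ are unit vectors. By (6) and the minimax theorem, some finite convex combination $\bar f$ of such functions satisfies
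$$\sum_P(v_1-v_0)(P)\bar f(P)\ge\gamma/2\qquad\text{for all }v_0\in\mathcal V_0,\ v_1\in\mathcal V_1 .$$
The vector $(\alpha_P^2)_P$ lies in $\mathcal V_0$ if $H$ must be accepted, and in $\mathcal V_1$ if $H$ must be rejected. It therefore suffices to estimate $\sum_P\alpha_P^2\bar f(P)$ to within $\gamma/5$.

In each experiment, sample $(K,\phi,\psi)$ from the convex combination. After padding with zeros, write $K=\sum_yK_y\otimes|y\rangle$ and $\phi=\sum_y\phi_y\otimes|y\rangle$. Here the $K_y$ act on $n+m-1$ qubits and satisfy $\sum_yK_y^\dagger K_y\le\mathbb I$. The last ancilla serves as a control qubit, and we suppress the evolution on one of its branches by random Pauli conjugation, as in [OKSM24].

Draw $Q,Q_1,Q_2\in\mathbb P_n$ independently and uniformly. For times $t_1,t_2\ge0$, let
$$\mathcal W_i=|0\rangle\langle0|\otimes Q_iU_{t_i}Q_i+|1\rangle\langle1|\otimes QU_{t_i}Q .$$
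This is one uncontrolled query between two controlled Pauli operations. The experiment is as follows.

1. Prepare $|+\rangle|\psi\rangle$ and apply $\mathcal W_1$.
2. Apply the instrument with Kraus operators $|0\rangle\langle0|\otimes|\phi_y\rangle\langle\psi|+|1\rangle\langle1|\otimes K_y$, completed by one failure outcome. On failure, output $0$.
3. Apply $\mathcal W_2$, measure $X$ on the control qubit, and output the result.

Let $u_t=2^{-n}\operatorname{Tr}U_t$ and $\tilde U_t=\overline{u_t}\,U_t$. Since $\mathbb E\,Q_iU_tQ_i=u_t\mathbb I$, the expected output is
$$e(t_1,t_2)=\mathbb E\operatorname{Re}\langle\phi|\,Q\tilde U_{t_2}Q\,K\,Q\tilde U_{t_1}Q\,|\psi\rangle .$$
Because $H$ is traceless, $\tilde U_t=\mathbb I-itH+\mathcal O(t^2)$ in operator norm. Averaging over $Q$ removes all cross terms between different Pauli strings, so
$$\mathbb E_Q\,(QHQ)\,K\,(QHQ)=\sum_P\alpha_P^2\,PKP .$$
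Consequently,
$$e(t,t)-e(t,0)-e(0,t)+e(0,0)=-t^2\sum_P\alpha_P^2\bar f(P)+\mathcal O(t^3).$$
Take $t=c\gamma$ for a small universal constant $c$. Estimate each of the four expectations to within $\gamma t^2/40$. The outputs lie in $[-1,1]$, so $\mathcal O(\gamma^{-6})$ experiments suffice, each of evolution time at most $2t$. ∎
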